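# Exponentially Accurate Inverse Reinforcement Learning from Penalized REINFORCE Agents with Known Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the reward of a REINFORCE agent can be recovered from the $n$ episodes that it generates while learning. We show that the usual rate $n^{-1/2}$ is far from optimal when rewards are deterministic and negative and the observer knows the update rule and the initial weights. Consider a smooth policy class that satisfies two rank conditions, a large known step cost $b$, and a learning rate $\alpha$ with $\alpha b\ln n$ small. With high probability, provided the agent stays in a compact region where the conditions hold, a constant-accuracy test on bundles of trajectories determines the reward up to error $O(be^{-c\alpha bn})$. The exponent is optimal up to a constant factor. For log-linear policies, the error is at least inverse polynomial if the step cost is replaced by a bonus, or if the initial weights are Gaussian and hidden. For a two-armed bandit with one unknown cost, we find the exact exponent at every learning rate. There the error can be an arbitrarily large power of $1/n$, although the unknown arm is pulled only $O(\ln n)$ times.

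## I. Introduction

An agent that is still learning reveals information about its reward through the way its behavior changes. Sivakumar et al. [1], following [2], [3], use this to perform inverse reinforcement learning (IRL) on one run of REINFORCE. They clone one policy per bundle of consecutive trajectories and fit a reward to the differences between consecutive clones. Their theorem bounds the cloning error by a sampling term plus drift terms. This bound has a positive minimum over the bundle size, however long the run, and it does not address the reward error.

The guarantees that we know of for reward recovery are no better than the parametric rate. Ramponi et al. [3] obtain error $O(n^{-1/2})$ for gradient learners with linear rewards, under a rank condition. Abdel Sadek et al. [4] obtain a similar average rate for Boltzmann learners. For independent demonstrations from an entropy-regularized expert, the parametric rate cannot be improved [5]. For Bernoulli bandits, Guo et al. [6] prove a lower bound of order $(\mathbb EN)^{-1/2}$ for an arm pulled $N$ times, even if the algorithm and the best mean are known. With logarithmic regret this is $(\ln n)^{-1/2}$, and recent work [7] estimates the learner's beliefs instead.

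In this paper, we show that deterministic rewards, as used in [1], permit exponentially smaller errors, and that the sign of the reward is decisive. With negative rewards, a REINFORCE step ascends the cloning loss of the latest trajectory. Replaying these steps on the observed data therefore amplifies any error in a candidate reward, until even a crude cloning test detects it. Our results are as follows.

- With a known initialization, a large step cost, a small learning rate and Assumptions 1–3 below, the reward error is $O(be^{-c\alpha bn})$ with high probability while the agent stays in a fixed compact set (Theorem 1). The reward class may be nonlinear.
- This exponent is optimal up to a constant. For log-linear policies, reversing the sign of the step cost or hiding a Gaussian initialization rules out exponential accuracy (Theorem 2).
- For two bandits with known initialization and one unknown cost, no large step cost is needed and the learning rate is fixed (Theorem 3). With two arms we determine the optimal polynomial exponent. With three arms the error is $e^{-\Theta(n)}$.

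Our observer knows more than that of [1], who is given neither the architecture nor the weights. Theorem 2 shows that some such knowledge is necessary.

Fast estimation through instability is known for explosive autoregressions [8], chaotic systems [9] and beta-encoders with an unknown base [10]. Our main proof uses the invariant cone argument of hyperbolic dynamics. Replaying a learning rule on recorded choices is standard in behavioral modeling [11], and Sheng et al. [12] reconstruct learning trajectories from rollouts by maximum likelihood. Chung et al. [13] show that constant baselines affect the agent beyond their effect on variance. Our contribution is to show that a stable, improving agent can be unstable under replay, and to derive the resulting IRL rates.

Section II gives the model and Section III the estimator. Section IV proves the general upper and lower bounds. Section V treats the bandit examples.

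## II. Problem Definition

Consider a finite Markov decision process (MDP) with discount factor $\gamma\in(0,1]$, episodes $\tau=(s_0,a_0,\dots,a_{T-1},s_T)$, and policies $\pi_\theta$ with $\theta\in\mathbb R^d$. For a function $f$ on transitions, define

$$g_f(\theta,\tau)=\sum_{h<T}G_h^f(\tau)\,\psi_h,\qquad \psi_h=\nabla\ln\pi_\theta(a_h|s_h).$$

We allow either $G_h^f=\sum_{i\ge h}\gamma^if(s_i,a_i,s_{i+1})$, which gives standard REINFORCE [14], or $G_h^f=\gamma^hf(s_h,a_h,s_{h+1})$, which gives the weights in [1, Eq. (2)]. As in the analysis of [1], the policy is fixed during an episode. The agent draws $\tau_k$ from $\pi_{\theta_k}$ and sets

$$\theta_{k+1}=\theta_k+\alpha\big(g_R(\theta_k,\tau_k)-\kappa\theta_k\big).\tag{1}$$

The weight decay $\kappa\in[0,1]$ is optional, and $\kappa=0$ is plain REINFORCE. The reward is

$$R=r-b,\qquad r\in\mathcal R\subset\{f:\|f\|_\infty\le1\},$$

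where $b\ge1$ is a step cost. We write $\beta=\alpha b$.

**Problem 1:** Estimate $r$ from $\tau_0,\dots,\tau_{n-1}$, given the policy class, $\mathcal R$, $\alpha,b,\gamma,\kappa$, and a set $\Theta_0\ni\theta_0$ of diameter $\sigma$.

The case $\sigma=0$ is that of a known initialization, such as zero logits.

Let $\xi=g_{\mathbf 1}$, let $\bar g_f(\theta)=\mathbb E_\theta g_f(\theta,\tau)$, and define the weighted Fisher matrix

$$F(\theta)=\mathbb E_\theta\sum_hG_h^{\mathbf 1}\psi_h\psi_h^\top .$$

The weights $G^{\mathbf 1}_h$ are positive constants. The score identities and the Cauchy–Schwarz inequality give

$$\mathbb E_\theta\xi=0,\qquad \mathbb E_\theta\nabla\xi=-F(\theta),\qquad |\langle v,\bar g_f(\theta)\rangle|\le C\|f\|_\infty\sqrt{v^\top F(\theta)v}.\tag{2}$$

Thus $b$ does not affect the expected update, and $\bar g_f(\theta)$ lies in the range of $F(\theta)$.

**Assumption 1:** The first three derivatives of $\theta\mapsto\ln\pi_\theta(a|s)$ are continuous and bounded.

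It follows that $F$ and $\bar g_f$ are Lipschitz and that $\Lambda=\sup_\theta\|F(\theta)\|$ is finite. We exclude the trivial case $\Lambda=0$.

**Assumption 2:** On a compact set $U\ni\theta_0$, every nonzero eigenvalue of $F(\theta)$ is at least $\lambda>0$.

This holds whenever $F$ has constant rank on $U$, so overparameterization is allowed.

**Assumption 3:** For some $m>0$ and all $r,r'\in\mathcal R$, we have $\|\bar g_{r'}(\theta_0)-\bar g_r(\theta_0)\|\ge m\|r'-r\|_\infty$.

For linear rewards, this is the rank condition of [3] at the initial policy.

Log-linear policies, $\pi_\theta(a|s)\propto e^{\theta^\top\phi(s,a)}$, satisfy Assumptions 1 and 2 for every compact $U$, because the range of $F$ does not depend on $\theta$.

For an instance of Assumption 3, take a tabular softmax policy in an MDP whose states are reachable and record the time step. Let the rewards depend on $(s,a)$ and be known at one action per state. If $f$ vanishes at those actions and $\bar g_f(\theta_0)=0$, then $\mathbb E[G_h^f|s,a]$ does not depend on $a$, and backward induction gives $f=0$. Hence the linear map $f\mapsto\bar g_f(\theta_0)$ is injective on this subspace, as required.

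By the chain rule, this example extends to smooth networks whose logits have a Jacobian of full row rank on $U$, once the logits are smoothly cut off outside a large ball. ReLU networks are not covered.

Below, $c$, $C$ and $O(\cdot)$ may depend on the MDP, the policy class, $U$, $\lambda$ and $m$. Unless stated otherwise, they do not depend on $n,\alpha,b,\sigma$ or the tolerance $\eta$.

## III. Method

Let $B=\lceil1/\beta\rceil$ and $M=\lfloor n/B\rfloor$. For $0\le j<M$, bundle $j$ consists of episodes $jB,\dots,(j+1)B-1$. The gradient of its weighted cloning log-likelihood is

$$S_j(\vartheta)=\frac1B\sum_{k=jB}^{(j+1)B-1}\xi(\vartheta,\tau_k).$$

We use $S_j$ only to test whether a proposed parameter is a rough clone of the bundle.

**Algorithm 1: Bundle Replay** (with tolerance $\eta$)

1. For each candidate $(\theta_0',r')\in\Theta_0\times\mathcal R$, compute $\theta'_1,\dots,\theta'_n$ from (1), using the reward $r'-b$ and the observed trajectories.
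2. Accept the candidate if $\|S_j(\theta'_{jB})\|\le\sqrt\eta$ for all $j<M$.
3. Return any accepted candidate and its replayed parameters.

The tolerance is a constant that does not shrink with $n$. We make no claim about the running time of this search in general. In Section V the search reduces to bisection.

## IV. Complexity Analysis

### A. Upper Bound

Throughout this subsection, $\eta\le1$, $b\ge1/\eta$ and $\beta\le\eta$. Hence $\ell:=\beta B\in[1,2]$. All the randomness is handled by one event, which concerns only the true run.

**Lemma 1:** With probability at least $1-Cne^{-c\eta^2/\beta}$, the sums of

$$\xi(\theta_k,\tau_k),\qquad \nabla\xi(\theta_k,\tau_k)+F(\theta_k),\qquad g_f(\theta_k,\tau_k)-\bar g_f(\theta_k)$$

over every initial segment of every bundle have norm at most $\eta/\beta$, for all $f$ with $\|f\|_\infty\le1$.

*Proof:* By (2), the summands are bounded martingale differences. Each sum has at most $2/\beta$ terms. Apply the Azuma–Hoeffding inequality to each coordinate and to each of the at most $n$ segments. By linearity, it suffices to let $f$ range over the indicators of transitions. ∎

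Let $\mathcal E$ be the event that Lemma 1 holds and that $\theta_k\in U$ for all $k<n$. On $\mathcal E$, since $\alpha B\le2\eta$,

$$\|\theta_k-\theta_{jB}\|\le C\eta\qquad\text{for }jB\le k\le(j+1)B.\tag{3}$$

Write $F_j=F(\theta_{jB})$. By (3), sums over initial segments of bundle $j$ satisfy

$$\beta\Big\|\sum_k\big(\nabla\xi(\theta_k,\tau_k)+F_j\big)\Big\|\le C\eta,\qquad \beta\Big\|\sum_k\big(g_f(\theta_k,\tau_k)-\bar g_f(\theta_{jB})\big)\Big\|\le C\eta\|f\|_\infty.\tag{4}$$

For a candidate $(\theta_0',r')$, define

$$f=\frac{r'-r}{b},\quad \varepsilon=\|f\|_\infty\le2\eta,\quad u_k=\theta_k'-\theta_k,\quad v_j=u_{jB},\quad y_j=F_j^+\bar g_f(\theta_{jB}),$$

where $F_j^+$ is the pseudoinverse. Then $F_jy_j=\bar g_f(\theta_{jB})$ and $\|y_j\|\le C\varepsilon$.

**Lemma 2:** On $\mathcal E$, for every candidate and every $j<M$, with $z=\|v_j\|+\varepsilon$,

$$v_{j+1}+y_j=e^{\ell F_j}(v_j+y_j)+O(\eta z+z^2),\tag{5}$$

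$$S_j(\theta'_{jB})=-F_jv_j+O(\eta+\eta z+z^2).\tag{6}$$

*Proof:* Subtracting the two updates and suppressing $\tau_k$, we get

$$u_{k+1}-u_k=-\beta[\xi(\theta_k')-\xi(\theta_k)]+\beta g_f(\theta_k)+\alpha[g_{r'}(\theta_k')-g_{r'}(\theta_k)-\kappa u_k].$$

Therefore

$$\|u_{k+1}-u_k\|\le C\beta(\|u_k\|+\varepsilon).\tag{7}$$

Within the bundle, this gives $\|u_k\|\le Cz$ and $\|u_{k+1}-u_k\|\le C\beta z$. Taylor's theorem and $\alpha\le\eta\beta$ then give

$$u_{k+1}-u_k=\beta\big[-\nabla\xi(\theta_k)u_k+g_f(\theta_k)+O(\eta z+z^2)\big].$$

By summation by parts and (4), $\beta\sum_k(\nabla\xi(\theta_k)+F_j)u_k=O(\eta z)$ over every initial segment. Using also the second bound in (4), we obtain for $i\le B$

$$u_{jB+i}=v_j+\beta\sum_{k=jB}^{jB+i-1}F_j(u_k+y_j)+O(\eta z+z^2).$$

The discrete Gronwall inequality yields $v_{j+1}+y_j=(I+\beta F_j)^B(v_j+y_j)+O(\eta z+z^2)$. Since $(I+\beta F_j)^B=e^{\ell F_j}+O(\beta)$, this proves (5).

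Next, (3) and Taylor's theorem give

$$\xi(\theta'_{jB},\tau_k)=\xi(\theta_k,\tau_k)+\nabla\xi(\theta_k,\tau_k)v_j+O(\eta+z^2).$$

Averaging over the bundle, with $1/B\le\beta$, Lemma 1 and (4), proves (6). ∎

We now show that the growth in (5) is cancelled neither by later reward errors nor by rotation into the kernel of $F$.

**Theorem 1:** Let Assumptions 1–3 hold. Let $\eta$ be a sufficiently small constant, $b\ge1/\eta$ and $\alpha b\le\eta$. With probability at least

$$1-Cne^{-c\eta^2/(\alpha b)}-\Pr(\theta_k\notin U\text{ for some }k<n),$$

Algorithm 1 accepts $(\theta_0,r)$, and every accepted candidate satisfies

$$\|r'-r\|_\infty\le Cb\big(\sigma+e^{-\lambda\alpha bn/2}\big).\tag{8}$$

If $\sigma=0$, it also satisfies

$$\|\theta_k'-\theta_k\|\le Ce^{-\lambda\alpha b(n-k)/2}\qquad\text{for all }k\le n.\tag{9}$$

*Proof:* We work on $\mathcal E$. For the true candidate, (6) gives $\|S_j\|\le C\eta\le\sqrt\eta$, so it is accepted.

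Consider any accepted candidate. If $\varepsilon\le2\Lambda\sigma/m$, both claims are immediate. If $M=0$, then $\beta n\le2$, so (8) is trivial and (9) follows from (7). Assume that neither case occurs.

Let $\Pi_j$ be the orthogonal projection onto the range of $F_j$, and set

$$x_j=v_j+y_j,\qquad p_j=\|\Pi_jx_j\|,\qquad q_j=\|x_j-\Pi_jx_j\|.$$

Assumption 3 gives $\|y_0\|\ge m\varepsilon/\Lambda$, while $\|v_0\|\le\sigma\le m\varepsilon/(2\Lambda)$. Since $\Pi_0y_0=y_0$,

$$q_0\le \frac{m\varepsilon}{2\Lambda}\le p_0\le C\eta.\tag{10}$$

We prove by induction on $j<M$ that

$$q_j\le p_j\qquad\text{and}\qquad p_0\le p_j\le\eta^{1/4}.\tag{11}$$

The case $j=0$ follows from (10). Suppose that (11) holds at $j$. Then $\varepsilon\le Cp_j$, and so $z\le Cp_j$. Acceptance and (6) imply

$$\sqrt\eta\ge\|F_jx_j\|-\|F_jy_j\|-C(\eta+p_j^2)\ge(\lambda-C\eta^{1/4})p_j-C\eta .$$

For small $\eta$, this improves the bound on $p_j$ to $p_j\le C\sqrt\eta$.

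Now let $j+1<M$. For symmetric matrices $A,A'$ with orthonormal eigenpairs $(a_i,e_i)$ and $(a_l',e_l')$, and any function $\varphi$,

$$\|\varphi(A)-\varphi(A')\|_{\rm F}^2=\sum_{i,l}\big(\varphi(a_i)-\varphi(a'_l)\big)^2\langle e_i,e_l'\rangle^2 .$$

The functions that define the range projection and the pseudoinverse are Lipschitz on $\{0\}\cup[\lambda,\infty)$. Hence (3) and Assumption 2 give $\|\Pi_{j+1}-\Pi_j\|\le C\eta$ and $\|y_{j+1}-y_j\|\le C\eta\varepsilon$. Substituting into (5),

$$x_{j+1}=e^{\ell F_j}x_j+O(\sqrt\eta\,p_j).$$

The matrix $e^{\ell F_j}$ fixes the kernel of $F_j$ and expands its range by at least $e^{\ell\lambda}$. Therefore

$$(e^{\ell\lambda}-C\sqrt\eta)\,p_j\le p_{j+1}\le Cp_j,\qquad q_{j+1}\le(1+C\sqrt\eta)\,p_j .$$

For small $\eta$, these bounds give $q_{j+1}\le e^{\ell\lambda/2}p_j\le p_{j+1}\le\eta^{1/4}$. This completes the induction.

We have also shown that $p_j$ grows by a factor of at least $e^{\ell\lambda/2}$ per bundle. Since $p_{M-1}\le1$ and $\ell(M-1)\ge\beta n-4$,

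$$p_j\le Ce^{-\lambda\beta(n-jB)/2}.$$

By (10), $\|r'-r\|_\infty=b\varepsilon\le Cbp_0$, which proves (8). By (7), $\|u_k\|\le Cp_j$ whenever $0\le k-jB\le2B$. Every $k\le n$ is of this form for some $j<M$, which proves (9). ∎

Unlike the cloning bound in [1], the bound (9) keeps improving as later trajectories arrive. It exploits the dependence between successive policies, which [1] assumes away.

We next control the exit probability in two regimes. Let $\Phi(\theta)=\bar g_r(\theta)-\kappa\theta$ be the expected update direction.

**Corollary 1:** Let Assumptions 1–3 hold and let $\sigma=0$. Each of the following bounds holds with probability tending to one as $n\to\infty$.

(a) Suppose that the solution of $\dot\vartheta=\Phi(\vartheta)$, $\vartheta(0)=\theta_0$, stays in the interior of $U$ on $[0,t]$. If $\alpha=t/n$ and $b=n^\zeta$ with $0<\zeta<1/2$, then

$$\|r'-r\|_\infty\le\exp(-\lambda tn^\zeta/3).$$

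(b) Suppose that $U$ is a ball with center $\theta^\circ$, that $\theta_0$ is in its interior, and that $\langle\Phi(\theta),\theta-\theta^\circ\rangle<0$ on its boundary. Fix $b\ge1/\eta$. There are $c_1,c_2>0$, independent of $n$, such that $\alpha=c_1/\ln n$ gives

$$\|r'-r\|_\infty\le\exp(-c_2n/\ln n).$$

*Proof:* (a) The increment of $\theta_k$ is $\alpha\Phi(\theta_k)$ plus a martingale difference of size $O(\beta)$, and $n\beta^2\to0$. By the inequalities of Doob and Gronwall, $\max_{k\le n}\|\theta_k-\vartheta(\alpha k)\|\to0$ in probability. Apply Theorem 1.

(b) Here constants may also depend on $r$, $\kappa$ and $\theta_0$. Let $V=\|\theta-\theta^\circ\|^2$. Choose an outer shell of $U$, not containing $\theta_0$, on which $\langle\Phi,\theta-\theta^\circ\rangle\le-c$. In $U$, the increments of $V$ are $O(\beta)$. In the shell, their mean is at most $-2c\alpha+C\beta^2$, which is at most $-c\alpha$ for large $n$.

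By Hoeffding's lemma, $\exp(c'\alpha V/\beta^2)$ is a supermartingale during each visit to the shell, for a small $c'>0$. Each visit therefore ends outside $U$ with probability at most $e^{-c''/(\alpha b^2)}$, and there are at most $n$ visits. For small $c_1$, both failure terms in Theorem 1 tend to zero. ∎

For the tabular example of Section II, part (a) applies to plain REINFORCE for every $t$. Part (b) applies for every $\kappa>0$, with $U$ a large ball.

### B. Lower Bounds

Fix a segment of rewards $r_w=r+wf$, $|w|\le w_0$, with $\|f\|_\infty=1$ and $\|r_w\|_\infty\le1$. The observer is told the MDP and the segment, and must estimate $w$. Let $e_n$ be the infimum of all $e$ for which some estimator satisfies $\Pr_w(|\hat w-w|<e)>3/4$ for every $w$. Constants may now depend on $w_0$.

**Theorem 2:** Let Assumption 1 hold. Let $b$ be sufficiently large and $\beta=\alpha b$ sufficiently small.

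(a) *Step cost.* If $R=r_w-b$ and $\theta_0$ is known, then

$$e_n\ge c\,n^{-1/2}e^{-2\Lambda\alpha bn}.$$

(b) *Step bonus.* If $R=r_w+b$ and $\theta_0$ is known, then

$$e_n\ge c\min\{1,\;b\,n^{-1/2}e^{-C(\alpha+\beta^2)n}\}.$$

For log-linear policies, the exponential factor can be omitted.

(c) *Hidden initialization.* Let $R=r_w-b$, let the policy be log-linear, and let $\kappa=0$. If $\theta_0\sim\mathcal N(\bar\theta,\sigma^2I)$ is unobserved and $0<\sigma\le1$, then, with $t=\max\{1,\alpha n\}$,

$$e_n\ge c\,(bt^3)^{-1/2}\min\{\sigma,n^{-1/2}\}.$$

*Proof:* We use the two-point method. If the laws of the data at $0$ and at $w>0$ are within total variation $1/2$, then $e_n\ge w/2$.

For (a) and (b), this distance is at most $\frac w2\sqrt{\mathcal I}$, where $\mathcal I$ is the largest Fisher information of the data along the segment. Hence $e_n\ge\frac12\min\{w_0,\mathcal I^{-1/2}\}$.

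Let $D_k=\partial_w\theta_k$, with the trajectories held fixed, and put

$$X_k=\mathbb E\|D_k\|^2,\qquad Q_k=\mathbb E\,D_k^\top F(\theta_k)D_k .$$

The score of the data is $\sum_{k,h}\langle D_k,\psi_{k,h}\rangle$, a sum of martingale differences. The Fisher information is thus at most $C\sum_{k<n}Q_k$. For $R=r_w\pm b$, we have $D_0=0$ and

$$D_{k+1}=D_k\pm\beta\nabla\xi\,D_k+\alpha(\nabla g_{r_w}-\kappa I)D_k+\alpha g_f .$$

Expanding the square and using (2), we find, with $\nu=C(\alpha+\beta^2)$,

$$X_{k+1}\le(1+\nu)X_k\mp2\beta Q_k+C\alpha\sqrt{Q_k}+C\alpha^2 .\tag{12}$$

The last two terms sum to at most $\beta Q_k/4+C\alpha/b$.

(a) We have $Q_k\le\Lambda X_k$, and our hypotheses ensure that $\nu+C\alpha/b\le\Lambda\beta$. Thus $1+X_{k+1}\le(1+4\Lambda\beta)(1+X_k)$, and so $\mathcal I\le Cne^{4\Lambda\beta n}$.

(b) Now $X_{k+1}\le(1+\nu)X_k-\beta Q_k+C\alpha/b$. Dividing by $(1+\nu)^{k+1}$ and summing gives $\mathcal I\le Ce^{\nu n}n/b^2$.

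For log-linear policies, $\ln\pi_\theta$ is concave. Hence $A=\kappa I-\nabla g_R$ satisfies $A\succeq-\frac b2\nabla\xi\succeq0$, and also $\alpha\|A\|\le1/2$. It follows that

$$\|D_{k+1}\|^2\le\|D_k\|^2-\alpha D_k^\top AD_k+2\alpha\langle D_k,g_f\rangle+C\alpha^2 .$$

Therefore $X_{k+1}\le X_k-\beta Q_k/4+C\alpha/b$, which gives $\mathcal I\le Cn/b^2$.

(c) Since $R\le0$, each update map is the gradient of a strongly convex function. It is therefore a diffeomorphism of $\mathbb R^d$, with Jacobian $H_k=I+\alpha\nabla g_R\succeq I$. Reveal $\theta_n$ to the observer. The joint density of $\theta_n$ and the trajectories is

$$\chi_w=\varphi(\theta_0)\prod_{k<n}\frac{\Pr_{\theta_k}(\tau_k)}{\det H_k},$$

where $\varphi$ is the Gaussian density and each $\theta_k$ is computed backward from $\theta_n$.

Let dots denote derivatives in $w$, with $\theta_n$ and the trajectories fixed. Then $\dot\theta_n=\ddot\theta_n=0$, and

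$$\dot\theta_{k+1}=H_k\dot\theta_k+\alpha g_f,\qquad \ddot\theta_{k+1}=H_k\ddot\theta_k+O(\beta\|\dot\theta_k\|^2+\alpha\|\dot\theta_k\|).$$

As $\|H_k^{-1}\|\le1$, we get $\|\dot\theta_k\|\le Ct$ and $\|\ddot\theta_k\|\le Cbt^3$. For a log-linear policy, the derivatives of $\ln\pi_\theta$ of each order are bounded. Consequently,

$$|\partial_w^2\ln\chi_w|\le Cbt^3\big(n+\sigma^{-2}(1+\|\theta_0-\bar\theta\|)\big).$$

For $|w|\le1/t$, the point $\theta_0$ is within $O(1)$ of its value at $w=0$, which has density $\varphi$ under $\chi_0$. Hence

$$\mathrm{KL}(\chi_0\|\chi_w)+\mathrm{KL}(\chi_0\|\chi_{-w})=\mathbb E_0[2\ln\chi_0-\ln\chi_w-\ln\chi_{-w}]\le Cw^2bt^3(n+\sigma^{-2}).$$

Both divergences are nonnegative, so Pinsker's inequality completes the proof. ∎

Part (a) matches the exponent in (8) up to a constant factor. In the regime of Corollary 1(a), the quantity $(\alpha+\beta^2)n$ is bounded, and the agents with rewards $r-b$ and $r+b$ have the same limiting learning curve. Yet the first reveals $r$ to accuracy $e^{-\Theta(n^\zeta)}$, while the second does not reveal it beyond order $n^{\zeta-1/2}$.

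## V. Examples with a Fixed Learning Rate

### A. Bandit Environment

Consider one state, $T=1$ and $\kappa=0$. The actions form a finite set $\mathcal A\subset[0,1]$ containing $0$ and $1$. The policy is $\pi_\theta(a)\propto e^{\theta a}$ and the reward is $R(a)=-\rho_a<0$. With $\mu(\theta)=\mathbb E_\theta a$, the update is

$$\theta_{k+1}=\theta_k+\alpha\rho_{a_k}\big(\mu(\theta_k)-a_k\big).$$

The observer knows everything except $w=\rho_0$, which lies in a known compact interval $W\subset(0,\infty)$. Write $\theta_k(w')$ for the replay with cost $w'$. Let $N_n$ count the pulls of arm $0$ before time $n$, and let $k_0$ be the time of the first such pull. Define

$$Y_k=\alpha\rho_{a_k}\mu'(\theta_k),\qquad L_n=\sum_{k<n}\ln(1+Y_k).$$

**Lemma 3:** The replay $\theta_n(w')$ is nondecreasing in $w'>0$. Let $\delta=|w'-w|$ and $u_k=|\theta_k(w')-\theta_k|$. Then $u_k$ is nondecreasing in $k$, and

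$$1-e^{-u_n}\le\alpha\delta N_ne^{L_n},\qquad e^{u_n}-1\ge\alpha\delta\mu(\theta_{k_0})e^{L_n-L_{k_0+1}}\quad(n>k_0).\tag{13}$$

*Proof:* Each update is nondecreasing in both $\theta_k$ and $w'$, which gives the first claim. The two contributions to the increment of $\theta_k(w')-\theta_k$ therefore have the sign of $w'-w$, and

$$u_{k+1}-u_k=\alpha\rho_{a_k}|\mu(\theta_k(w'))-\mu(\theta_k)|+\alpha\delta\,\mu(\theta_k(w'))\mathbf 1\{a_k=0\}.$$

The derivatives $\mu'$ and $\mu''$ are the second and third central moments of $a\in[0,1]$, so $|\mu''|\le\mu'$. The first term on the right thus lies between $Y_k(1-e^{-u_k})$ and $Y_k(e^{u_k}-1)$. By convexity of the exponential,

$$e^{u_{k+1}}-1\ge(1+Y_k)(e^{u_k}-1),$$

$$1-e^{-u_{k+1}}\le(1+Y_k)(1-e^{-u_k})+\alpha\delta\mathbf 1\{a_k=0\}.$$

Iterate these bounds, using $u_0=0$ and $u_{k_0+1}=\alpha\delta\mu(\theta_{k_0})$. ∎

Given a rough guess $\tilde\theta_n$, let $\hat w_n$ minimize $|\theta_n(w')-\tilde\theta_n|$ over $W$. By monotonicity, it can be computed by bisection. For $w'=\hat w_n$ we have $u_n\le2|\theta_n-\tilde\theta_n|$. If $k_0<\infty$, then (13) gives a finite random variable $Z$ such that

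$$|\hat w_n-w|\le Z\exp\big(2|\theta_n-\tilde\theta_n|-L_n\big)\qquad(n>k_0).\tag{14}$$

### B. Optimal Rates

**Theorem 3:** Let $\theta_0$ be arbitrary and known.

(a) Let $\mathcal A=\{0,1\}$, $\Delta=\rho_0-\rho_1>0$ and $\tilde\theta_n=\ln n$. For every $\alpha>0$, almost surely,

$$N_n\sim\frac{\ln n}{\alpha\Delta}\qquad\text{and}\qquad|\hat w_n-w|\le n^{-\rho_1/\Delta+o(1)}.$$

The exponent is optimal: for every $\epsilon>0$, the total variation distance between the laws of the first $n$ actions under $w$ and $w+n^{-\rho_1/\Delta-\epsilon}$ tends to zero.

(b) Let $\mathcal A=\{0,\frac12,1\}$, $\rho_{1/2}<\min\{\rho_0,\rho_1\}$ and $\tilde\theta_n=0$. For every sufficiently small fixed $\alpha$, there are $c_1,c_2>0$ with the following properties. Almost surely, $|\hat w_n-w|\le e^{-c_1n}$ for all large $n$. The total variation distance between the laws under $w$ and $w+e^{-c_2n}$ tends to zero.

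*Proof:* We use two standard facts about a square-integrable martingale $M_n$ with predictable variation $\langle M\rangle_n$ [15, Ch. 12]. Almost surely, it converges if $\langle M\rangle_\infty<\infty$ and is $o(\langle M\rangle_n)$ otherwise. It is almost surely $o(n)$ if $\sum_k\mathbb E(M_k-M_{k-1})^2/k^2<\infty$. Constants below may depend on the costs.

(a) We separate drift from noise, as in the convergence proof of [16]. Let $\mu_k=\mu(\theta_k)$ and $A_n=\sum_{k<n}\mu_k(1-\mu_k)$. The increment of $\theta_k$ has conditional mean $\alpha\Delta\mu_k(1-\mu_k)$. Its conditional second moment is at most $\alpha^2\rho_0^2\mu_k(1-\mu_k)$.

If $A_\infty$ were finite, then $\theta_n$ would converge to a finite limit, which forces $A_\infty=\infty$. Hence $A_n\to\infty$ and $\theta_n\sim\alpha\Delta A_n$ almost surely. It follows that

$$A_{n+1}-A_n=e^{-(\alpha\Delta+o(1))A_n}.$$

The increments of $e^{xA_n}$ therefore tend to zero if $0<x<\alpha\Delta$, and to infinity if $x>\alpha\Delta$. Thus $\theta_n\sim\alpha\Delta A_n\sim\ln n$.

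The first martingale fact also gives $N_n\sim\sum_{k<n}(1-\mu_k)\sim A_n$. Since $Y_k\to0$,

$$L_n\sim\sum_{k<n}Y_k=\alpha\rho_1A_n+o(N_n)\sim\frac{\rho_1}{\Delta}\ln n .$$

Now (14) proves the upper bound.

For the lower bound, take $\delta=n^{-\rho_1/\Delta-\epsilon}$. By (13), $u_n\le n^{-\epsilon+o(1)}$. We have $|\partial_\theta\ln\pi_\theta(a)|=1-\pi_\theta(a)$, and this changes by a factor of at most $e^u$ when $\theta$ moves by $u$. The likelihood ratio $\mathrm{LR}_n$ thus satisfies

$$|\ln\mathrm{LR}_n|\le u_ne^{u_n}\Big(N_n+\sum_{k<n}(1-\mu_k)\Big)\to0$$

almost surely under $w$. The total variation distance is $\mathbb E_w(1-\mathrm{LR}_n)_+$, which tends to zero by bounded convergence.

(b) Let $V(\theta)=\cosh(\theta/2)$ and $V_k=V(\theta_k)$. Note that $\mu'\le C/V$. The increment of $\theta_k$ is $O(\alpha)$, has conditional mean $-\alpha\,\mathrm{Cov}_{\theta_k}(\rho_a,a)$, and has conditional second moment at most $C\alpha^2/V_k$.

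The product $V'(\theta)\,\mathrm{Cov}_\theta(\rho_a,a)$ tends to $(\rho_1-\rho_{1/2})/8$ as $\theta\to\infty$, and to $(\rho_0-\rho_{1/2})/8$ as $\theta\to-\infty$. Both limits are positive. Write $\mathbb E_k$ for expectation given the past. By Taylor's theorem, there is a $K$ such that, for small $\alpha$,

$$\mathbb E_k[V_{k+1}-V_k]\le-c\alpha+C\mathbf 1\{|\theta_k|\le K\},\qquad \mathbb E_k(V_{k+1}-V_k)^2\le C\alpha^2V_k .$$

Together these give $\mathbb E_k[V_{k+1}^2-V_k^2]\le-c\alpha V_k+C$. Hence $\sum_{k<n}\mathbb EV_k=O(n)$ for fixed $\alpha$, and so $\sum_{k\ge1}\mathbb EV_k/k^2<\infty$. By the second martingale fact, almost surely,

$$0\le V_n\le-c\alpha n+C\,\#\{k<n:|\theta_k|\le K\}+o(n).$$

Thus $|\theta_n|=O(\ln n)$, and eventually a fixed positive fraction of the iterates lie in $[-K,K]$. Consequently $k_0<\infty$, and $L_n\ge2c_1n$ for large $n$ and some deterministic $c_1>0$. The upper bound follows from (14).

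Finally, $L_n\le Cn$ on every action sequence. For $\delta=e^{-c_2n}$ with $c_2$ large, (13) gives $|\ln\mathrm{LR}_n|\le nu_n\to0$. ∎

The agent in part (a) is the ordinary two-armed softmax agent with learning rate $\alpha/2$, where $\theta$ is the difference of its logits. With rewards $-4$ and $-5$, it has logarithmic regret almost surely, yet its actions determine the second reward to within $n^{-4+o(1)}$. The error is exponentially small in $N_n$. The tradeoff between regret and reward estimation that [6] proves for Bernoulli rewards therefore does not extend to deterministic penalties.
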